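# The Sample Complexity of Stackelberg Games with Few-Bit Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn an exactly optimal commitment in a *Stackelberg game* (SG) assume that the follower's payoffs have bounded bit-complexity. Yet the exponential term in their sample complexity does not depend on that bound. We show that the true sample complexity does, and that it has two thresholds. Suppose that the leader has $m$ actions, the follower has $n=m^a$ with $a>1$, and the follower's payoffs are multiples of $1/N$. For $N$ polynomially below $\sqrt m$, the sample complexity is $2^{(1+o(1))m}$. Between $\sqrt m$ and $\sqrt n$ it is $(N/\sqrt m)^m$, and from there on it is $(n/m)^{m/2}$, in both cases up to a factor $m^{o(m)}$. Our algorithm is deterministic and needs no non-degeneracy assumption. Our lower bounds hold for randomized algorithms.

## 1 Introduction

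A player who can commit to a strategy can steer an opponent, provided that they know how the opponent will react. In a *Stackelberg game* (SG), a *leader* with $m$ actions announces a mixed strategy, and a *follower* with $n$ actions best responds (Conitzer and Sandholm, 2006). When the follower's payoffs are unknown, the leader has to learn by trying strategies and observing the responses.

Letchford et al. (2009) initiated the study of how many such *samples* are needed. Peng et al. (2019) proved that exponentially many are necessary, and they gave an algorithm for non-degenerate games. Bacchiocchi et al. (2024) removed the non-degeneracy assumptions by tracking the bit-complexity of every number involved. For $L$-bit payoffs and failure probability $\zeta$, their algorithm uses
$$\widetilde{\mathcal O}\Big(n^2\Big(m^7L\log(1/\zeta)+\tbinom{m+n}{m}\Big)\Big)\tag{1}$$
samples.

In (1), precision affects only the polynomial term. A follower who can only win or lose is charged the same exponential term as one with very finely specified payoffs. We ask whether this is right: *how many bits does a follower need in order to be hard to learn?*

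In this paper, we answer the question. Let $n=m^a$ with $a>1$, and let the follower's payoffs lie in $\{0,1/N,\dots,1\}$ with $N=m^b$. The bound (1) is $m^{(a-1+o(1))m}$ for every $b$. We prove the following (Corollary 5.5).

| Precision | Sample complexity |
|---|---|
| $0\le b<1/2$ | $2^{(1+o(1))m}$ |
| $1/2\le b\le a/2$ | $m^{(b-1/2+o(1))m}$ |
| $b\ge a/2$ | $m^{((a-1)/2+o(1))m}$ |

To leading order in the exponent, the first $\frac12\log_2m$ bits of the payoffs cost the leader nothing. Each further bit multiplies the number of samples by $2^m$, until $\frac12\log_2n$ bits are reached. In the first regime, the base of the exponential is $2$ whether the payoffs take two values or $m^{0.49}$ values.

Our results concern samples only, and our algorithm's running time is exponential in $mn$. In the middle regime, the bases of our upper and lower bounds differ by a factor $\mathcal O(\sqrt{\log n})$, which we leave open.

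## 2 Preliminaries

We identify the leader's actions with $[m]$ and the follower's with $[n]$, where $m,n\ge2$. For $j\in[n]$, the vectors $u_j,\ell_j\in[0,1]^m$ list the follower's and the leader's payoffs when the follower plays $j$. We write $U=(u_1,\dots,u_n)$.

Action $j$ is a *best response* to a mixed strategy $p\in\Delta_m$ if it maximizes $u_j\cdot p$. The follower plays the best response $a^\star_f(p)$ that maximizes $\ell_j\cdot p$, with any remaining tie going to the lowest index. An *optimal commitment* maximizes $u_\ell(p):=\ell_{a^\star_f(p)}\cdot p$.

For $I\subseteq[m]$, we let $\Delta_I$ be the set of strategies supported in $I$, and $x|_I$ the restriction of a vector $x$ to $I$. Volumes and interiors of subsets of $\Delta_m$ are taken in its affine hull.

**Learning in Stackelberg games.** The leader knows $\ell_1,\dots,\ell_n$ and a finite set $\Sigma\subset[0,1]$ containing all entries of $U$. A sample is a call to `Oracle`$(p)$, which returns $a^\star_f(p)$. We let $Q(m,n,N)$ be the least number of samples with which a randomized algorithm finds an optimal commitment with probability at least $2/3$ in every game with $\Sigma=\{0,1/N,\dots,1\}$.

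**On the representation of payoffs.** We say that $\Sigma$ has *resolution* $N$ if distinct elements of $\Sigma-\Sigma$ are at least $1/N$ apart. Our upper bound holds for every such set.

This covers the model of Bacchiocchi et al. (2024), since fractions of bit-complexity at most $L$ have resolution $2^{4L}$. Conversely, the fractions in $\{0,1/N,\dots,1\}$ have bit-complexity at most $2\log_2N+2$. The thresholds therefore occur in their model at $L=\Theta(\log m)$ and $L=\Theta(\log n)$.

## 3 State of the art of learning with bounded payoffs

### 3.1 Where the algorithm by Bacchiocchi et al. (2024) spends its samples

The algorithm encloses each best-response region in a polytope and tests a point near every vertex of that polytope. The tests are needed because an action that has not been observed might be a best response only near one vertex. The bound $L$ determines how close a test must be to its vertex, and when a binary search may stop. It plays no part in choosing *which* vertices to test.

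### 3.2 Why few bits help

An unobserved action cannot hide at an arbitrary vertex. Consider the strategy at which its advantage over the known actions is largest. On the support of that strategy, its payoff vector is a convex combination of known payoff vectors, plus a constant. It is also a grid point. In high dimension, the convex hull of few points contains few grid points. Hence, once the support is guessed, few possibilities remain.

The obstacle is that the leader cannot learn this convex hull, because best responses do not determine payoffs. Already for $m=2$, each difference between consecutive best responses can be rescaled by its own positive factor without moving any region. Our main lemma handles all payoff matrices with the same regions at once.

## 4 Learning an optimal commitment with few-bit payoffs

The algorithm works in phases. Each phase guesses a payoff matrix and runs tests designed for that guess. A wrong prediction rules out many matrices. If all predictions are right, one of the tested strategies is optimal, even if the guess is wrong.

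Section 4.1 presents the main procedure, and Sections 4.2 and 4.3 present the two kinds of tests. Proofs are in Appendix B.

### 4.1 `Learn-Few-Bits`

Every finite set $\mathcal V\subset\mathbb R^{mn}$ has a *centerpoint* $\widehat U$: each closed halfspace containing $\widehat U$ contains at least $|\mathcal V|/(mn+1)$ points of $\mathcal V$ (Rado, 1946). The *prediction* at $p$ is the action that a follower with payoffs $\widehat U$ would play.

> **Algorithm 1** `Learn-Few-Bits`
> 1. $\mathcal V\gets\Sigma^{m\times n}$
> 2. $\widehat U\gets$ a centerpoint of $\mathcal V$
> 3. $\mathcal T\gets$ `Wall-Tests`$(\widehat U)\ \cup$ `Vertex-Tests`$(\widehat U)$
> 4. Call `Oracle`$(p)$ for every $p\in\mathcal T$
> 5. If all answers equal their predictions, return a maximizer of $u_\ell$ over $\mathcal T$
> 6. Delete from $\mathcal V$ the matrices contradicted by an answer, and go to Line 2

**Lemma 4.1.** *If $\Sigma$ has resolution $N$, Algorithm 1 stops after $\mathcal O(m^2n^2\log(N+1))$ phases.*

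The tests depend on how $\widehat U$ divides the simplex. For $j\ne k$, let $v_{jk}$ be the first non-zero vector among $\widehat u_j-\widehat u_k$, $\ \ell_j-\ell_k$, and $(k-j)\mathbf 1$. Define
$$C_j:=\{p\in\Delta_m: v_{jk}\cdot p\ge0\ \text{ for all }k\ne j\},\qquad S:=\{j:\operatorname{vol}(C_j)>0\}.$$
We call the polytopes $C_j$ with $j\in S$ *cells*. Away from the hyperplanes $v_{jk}\cdot p=0$, the prediction is $j$ exactly when $p\in C_j$. Hence the cells cover $\Delta_m$, and the prediction is $j$ throughout the interior of $C_j$.

As in Bacchiocchi et al. (2024), we avoid ties by moving slightly inward. For $k\in S$ and $p\in C_k$, fix a point $p^{(k)}$ in the interior of $C_k$ such that
$$v\cdot p>0\ \Longrightarrow\ v\cdot p^{(k)}>0\qquad\text{for all }v\in(\Sigma-\Sigma)^m.\tag{2}$$
Any interior point close enough to $p$ works, since there are finitely many such $v$.

Together with the results of the next two sections, Lemma 4.1 gives our upper bound.

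**Theorem 4.2.** *Let $\Sigma$ have resolution $N$, and let $t:=\lceil60N\sqrt{m\ln n}\,\rceil$. Algorithm 1 always returns an optimal commitment, and the number of samples it uses is*
$$\mathcal O\left(m^2n^4\log(N+1)\cdot\min\left\{2^m\binom{m+t}{m},\ \binom{n+\lfloor m/2\rfloor}{n}\right\}\right).$$

The first term of the minimum is our contribution. The second is the usual vertex count, sharpened by McMullen's upper bound theorem.

### 4.2 `Wall-Tests`

Two cells $C_j,C_k$ are *adjacent* if $C_j\cap C_k$ has dimension $m-2$. For each adjacent pair, the procedure picks $m-1$ affinely independent points $p\in C_j\cap C_k$ and outputs $p^{(j)}$ and $p^{(k)}$ for each. This makes at most $mn^2$ tests.

Call a matrix $U'\in\Sigma^{m\times n}$ *compatible* if $u'_j\cdot p\ge u'_k\cdot p$ for all $j,k\in S$ and all $p\in C_j$. Compatibility places no condition on actions outside $S$.

**Lemma 4.3.** *If every wall test agrees with its prediction, then $U$ is compatible.*

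### 4.3 `Vertex-Tests`

Fix $k\in S$ and a non-empty $I\subseteq[m]$. Let $\mathcal D_{I,k}$ be the set of all vectors $(u'_{k'}-u'_k)|_I$ such that $U'$ is compatible, $k'\in S$, and $C_k\cap C_{k'}$ contains a strategy with support exactly $I$. The set of *candidates* is
$$\mathcal W_{I,k}:=(\Sigma-\Sigma)^I\cap\big(\operatorname{conv}\mathcal D_{I,k}+[0,1]\cdot\mathbf 1\big).$$
The leader can compute it without any samples.

> **Algorithm 2** `Vertex-Tests`
>
> For every $k\in S$, non-empty $I\subseteq[m]$, $w\in\mathcal W_{I,k}$, and $j\in[n]$:
> 1. $F\gets$ the set of maximizers of $w\cdot p|_I$ over $p\in C_k\cap\Delta_I$
> 2. $v\gets$ a vertex of $F$ maximizing $\ell_j\cdot v$
> 3. Add $v$ and $v^{(k)}$ to the output

Let $f_S(p):=\max_{k\in S}u_k\cdot p$. The next lemma shows that every action that matches or beats $S$ somewhere is represented by a candidate.

**Lemma 4.4.** *Let $U$ be compatible and $j\in[n]$. Suppose that $p$ maximizes $u_j\cdot p-f_S(p)$ over $\Delta_m$, and that the maximum is non-negative. If $p$ has support $I$ and lies in the cell $C_k$, then $(u_j-u_k)|_I\in\mathcal W_{I,k}$.*

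Our main lemma bounds the number of candidates, independently of how many compatible matrices there are.

**Lemma 4.5.** *For all $I$ and $k$, we have $|\mathcal W_{I,k}|\le2\binom{m+t}{m}$.*

Intuitively, when a strategy is perturbed in a random direction, all compatible matrices agree on which action becomes best. By Gaussian concentration, this forces all their payoff differences to be nearly orthogonal to that direction. A set of grid points with this property must be small.

## 5 Lower bounds

Like Peng et al. (2019), we hide the one action that is valuable to the leader.

**Lemma 5.1.** *Consider $M$ games that differ only in $u_n$. Suppose that, in each game, every optimal commitment makes the follower play $n$, and that no strategy makes the follower play $n$ in two of the games. Then success probability $2/3$ in every game requires at least $2M/3-1$ samples.*

Guessing the support is unavoidable even with one-bit payoffs.

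**Theorem 5.2.** *Let $2\le r\le\min\{m-1,n-2\}$ and $q:=\lfloor(m-1)/r\rfloor$. For every $N\geq1$,*
$$Q(m,n,N)\ \ge\ \frac{2\,((1+q)^r-m)}{3r}-1.$$

For $n>m$, taking $r=m-1$ gives $\Omega(2^m/m)$. For $n\le m$, taking $r=n-2$ shows that few bits improve (1) by at most a factor $2^{\mathcal O(n)}$ times a polynomial.

For larger $N$, we need many grid points just outside a polytope with few vertices, no two of which are visible from the same direction.

**Lemma 5.3.** *There is a constant $c>0$ such that, for all integers $m\ge7$ and $K\ge1$, there are sets $X,Y\subset\mathbb Z^m$ with the following properties.*

1. *All entries have absolute value at most $300K\sqrt m$.*
2. *$|Y|<2K^2m$ and $|X|\ge c^mK^{m-6}$.*
3. *No point of $X$ lies in $\operatorname{conv}Y$.*
4. *The midpoint of any two distinct points of $X$ lies in the interior of $\operatorname{conv}Y$.*

The construction divides each of about $m/2$ planes into $\Theta(K^2)$ sectors, and a point of $X$ selects one sector in each plane. Hadamard matrices spread the planes over the coordinates. This is why entries of order $K\sqrt m$ suffice.

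**Theorem 5.4.** *There is a constant $c'>0$ such that $Q(m,n,N)\ge(c')^mK^{m-6}-1$ for all integers $m\ge7$, $K\ge1$, $N\ge600K\sqrt m$, and $n\ge2K^2m$.*

In these games the leader's payoffs are $0$ or $1$, and the hidden action has a region of positive volume. The bound applies even to finding a commitment with positive utility.

**Corollary 5.5.** *Let $m\to\infty$.*

1. *If $n>m$ and $N^2\log n=o(m)$, then $Q(m,n,N)=2^{(1+o(1))m}$.*
2. *If $n=\lceil m^a\rceil$ and $N=\lceil m^b\rceil$ for fixed $a>1$ and $b\ge1/2$, then*
$$Q(m,n,N)=m^{(\min\{b,\,a/2\}-1/2+o(1))m}.$$

## References

- G. Andrews (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. AMS*.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti (2024). The sample complexity of Stackelberg games. arXiv:2405.06977.
- I. Bárány, Z. Füredi (1988). Approximation of the sphere by polytopes having few vertices. *Proc. AMS*.
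- A. Barvinok, A. Samorodnitsky (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*
- M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi (2026). Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.
- B. Carl, A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*
- V. Conitzer, T. Sandholm (2006). Computing the optimal strategy to commit to. *EC*.
- N. Haghtalab, T. Lykouris, S. Nietert, A. Wei (2022). Learning in Stackelberg games with non-myopic agents. *EC*.
- M. Han, M. Albert, H. Xu (2024). Learning in online principal-agent interactions: the power of menus. *AAAI*.
- T. Hegedűs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- V. Kaibel, S. Weltge (2015). Lower bounds on the sizes of integer programs without additional variables. *Math. Programming*.
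- J. Letchford, V. Conitzer, K. Munagala (2009). Learning and approximating the optimal strategy to commit to. *SAGT*.
- W. Maass, G. Turán (1994). How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*.
- B. Maurey (1991). Some deviation inequalities. *GAFA*.
- P. McMullen (1970). The maximum numbers of faces of a convex polytope. *Mathematika*.
- B. Peng, W. Shen, P. Tang, S. Zuo (2019). Learning optimal strategies to commit to. *AAAI*.
- R. Rado (1946). A theorem on general measure. *J. London Math. Soc.*

# Appendix

- Appendix A discusses related work and the origin of our tools.
- Appendix B proves the results of Sections 4 and 5.
- Appendix C proves two counting lemmas used in Appendix B.

## A Related Works

**Learning in Stackelberg games.** The closest works are Peng et al. (2019) and Bacchiocchi et al. (2024). Theorem 5.2 adapts the former's idea of hiding a subset of the leader's actions. Bollini et al. (2026) use the bounded-bit model for Bayesian SGs. Other works sidestep the search for hidden actions. The guarantees of Haghtalab et al. (2022) for finite games depend on the size of the optimal action's region. When no finite list of follower types is given, Han et al. (2024) assume that a strategy inducing each action is known. We know of no earlier bound in which low precision reduces the exponential term.

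**Tools.** Testing a central hypothesis is a standard method in query learning (Maass and Turán, 1994; Hegedűs, 1995). Andrews (1963) bounds the complexity of lattice polytopes in fixed dimension. The phenomenon that we exploit is instead the small volume of high-dimensional polytopes with few vertices (Bárány and Füredi, 1988; Carl and Pajor, 1988). Lemma C.1 uses the classical Knothe–Rosenblatt coupling and is in the spirit of Barvinok and Samorodnitsky (2007). The set $X$ in Lemma 5.3 is a *hiding set* in the sense of Kaibel and Weltge (2015).

## B Omitted Proofs

### B.1 Proofs omitted from `Learn-Few-Bits`

**Proof of Lemma 4.1.** Suppose that the prediction at $p$ is $k$ and the answer is $j\ne k$. Consider the closed halfspace of matrices $U'$ satisfying
$$(u'_k-u'_j)\cdot p\ \ge\ (\widehat u_k-\widehat u_j)\cdot p.$$
The tie-breaking order at $p$ does not depend on the follower's payoffs. Hence every such $U'$ ranks $k$ above $j$ at $p$, and is deleted. The halfspace contains $\widehat U$, so at least a $1/(mn+1)$ fraction of $\mathcal V$ is deleted. Initially $|\mathcal V|\le(N+1)^{mn}$, and $U$ is never deleted. ∎

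**Proof of Theorem 4.2.** Consider the last phase, in which all predictions are right. By Lemma 4.3, $U$ is compatible.

First, we show that no action beats $f_S$ anywhere. Otherwise, some $u_j\cdot p-f_S(p)$ has a positive maximum. Take $I$, $k$, and $w=(u_j-u_k)|_I$ from Lemma 4.4. The vertex $v$ selected for $(k,I,w,j)$ has $(u_j-u_k)\cdot v>0$. By (2), $k$ is not a best response at $v^{(k)}$. But $k$ is the prediction there, a contradiction.

Now let $p^\star$ be an optimal commitment and $j:=a^\star_f(p^\star)$. Then $p^\star$ maximizes $u_j\cdot p-f_S(p)$, with value zero. Take $I,k,w$ from Lemma 4.4 again. On $C_k\cap\Delta_I$, action $k$ is a best response. So the set $F$ in Algorithm 2 consists of the points of $C_k\cap\Delta_I$ at which $j$ is a best response, and it contains $p^\star$. The selected vertex satisfies
$$u_\ell(v)\ge\ell_j\cdot v\ge\ell_j\cdot p^\star=u_\ell(p^\star).$$
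Thus the output is optimal.

By Lemma 4.5, a phase has at most $4n^22^m\binom{m+t}{m}$ vertex tests. Also, every selected $v$ is a vertex of $C_k$, which has dimension $m-1$ and at most $m+n-1$ facets. Such a polytope has at most $2\binom{n+\lfloor m/2\rfloor}{n}$ vertices (McMullen, 1970). Add the $mn^2$ wall tests and multiply by the number of phases. ∎

### B.2 Proofs omitted from `Wall-Tests`

**Proof of Lemma 4.3.** Let $C_j,C_k$ be adjacent, and let $p$ be one of the chosen points. The answers give
$$(u_j-u_k)\cdot p^{(j)}\ge0\ge(u_j-u_k)\cdot p^{(k)}.$$
By (2), $(u_j-u_k)\cdot p=0$. The chosen points span the hyperplane orthogonal to $v_{jk}$, so $u_j-u_k=\lambda v_{jk}$. Since $v_{jk}\cdot p^{(j)}>0$, we have $\lambda\ge0$.

Now take any $j,k\in S$ and generic points $p\in C_j$ and $p'\in C_k$. The segment from $p'$ to $p$ crosses successively adjacent cells with indices $k=k_0,\dots,k_s=j$. Along it, each form $v_{k_{i+1}k_i}$ changes from negative to positive, so it is positive at $p$. Therefore $u_{k_{i+1}}\cdot p\ge u_{k_i}\cdot p$ for every $i$, and $u_j\cdot p\ge u_k\cdot p$. By continuity, this holds on all of $C_j$. ∎

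### B.3 Proofs omitted from `Vertex-Tests`

**Proof of Lemma 4.4.** Let $S_p$ index the cells containing $p$. These cells cover a neighborhood of $p$ in $\Delta_m$. By compatibility, on that neighborhood $f_S$ is the maximum of the forms $u_{k'}$ with $k'\in S_p$, and all these forms equal $f_S(p)$ at $p$.

The point $p$ is in the relative interior of $\Delta_I$. First-order optimality on $\Delta_I$ gives convex weights $\lambda_{k'}$ and a number $\mu$ such that
$$u_j|_I=\sum_{k'\in S_p}\lambda_{k'}\,u_{k'}|_I+\mu\mathbf 1.$$
Taking the inner product with $p$ gives $\mu=u_j\cdot p-f_S(p)\in[0,1]$. Subtracting $u_k|_I$ proves the claim. ∎

**Proof of Lemma 4.5.** We use the following form of Gaussian concentration (Maurey, 1991). If two Borel sets are at Euclidean distance at least $\delta$, the product of their standard Gaussian measures is at most $e^{-\delta^2/4}$.

Assume that $\mathcal W_{I,k}\neq\varnothing$. Fix $k'\in S$ and a point $p\in C_k\cap C_{k'}$ with support $I$. We regard vectors $g\in\mathbb R^I$ as being zero outside $I$.

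For each $g$, some cell contains the normalization of $p+\varepsilon g$ for all sufficiently small $\varepsilon\ge0$. Let $\alpha(g)$ be the least index of such a cell. Under a compatible $U'$, all actions whose cells contain $p$ are tied at $p$. Consequently,
$$u'_{\alpha(-g)}\cdot g\ \le\ u'_{h}\cdot g\ \le\ u'_{\alpha(g)}\cdot g\tag{3}$$
for every compatible $U'$ and every cell $C_h$ containing $p$.

For $r>0$ and $i,j\in S$, let $E_{ij}$ be the set of $g$ such that $\alpha(g)=i$, $\alpha(-g)=j$, and $(u'_{k'}-u'_k)\cdot g\ge r$ for some compatible $U'$.

Take $g,g'\in E_{ij}$, let $U'$ be such a matrix for $g$, and put $z:=(u'_i-u'_j)|_I$. Applying (3) to $g$ gives $z\cdot g\ge r$. Applying (3) to $g'$, with the same matrix, gives $z\cdot g'\ge0$. Since $\|z\|_2\le\sqrt m$, we obtain $\|g+g'\|_2\ge r/\sqrt m$.

Thus $E_{ij}$ and $-E_{ij}$ are at distance at least $r/\sqrt m$. They have equal measure, which is therefore at most $e^{-r^2/(8m)}$. For a standard Gaussian $g$, a union bound over $k',i,j$ gives
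$$\Pr\Big[\max_{z\in\mathcal D_{I,k}}z\cdot g\ge r\Big]\le n^3e^{-r^2/(8m)}.$$
Integrating this tail and using $\mathbb E|\mathbf 1\cdot g|\le\sqrt m$, we get
$$\mathbb E\max_{w\in\mathcal W_{I,k}}w\cdot g\ \le\ \sqrt{24m\ln n}+\sqrt{2\pi m}+\sqrt m\ \le\ 10\sqrt{m\ln n}.$$
Lemma C.1, with $\Gamma=\Sigma-\Sigma$, completes the proof. ∎

### B.4 Proofs omitted from Section 5

**Proof of Lemma 5.1.** Fix the random choices of an algorithm that uses at most $s$ samples. Run it against the follower from whom action $n$ has been removed. Its queries and its output induce action $n$ in at most $s+1$ of the games. In every other game, the run is identical and the output is not optimal. Averaging gives $(s+1)/M\ge2/3$. ∎

**Proof of Theorem 5.2.** Partition $[m-1]$ into groups $G_1,\dots,G_r$, each of size at least $q$. Fix $2\le h\le r$. A *hidden set* $J$ consists of $h$ elements from distinct groups.

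The follower's payoff vectors are the indicator of $[m-1]$, the indicators of $G_i\cup\{m\}$ for $i\in[r]$, and $u_n=\mathbf 1_J$. Any remaining actions repeat the first one.

Action $n$ is a best response exactly when $p$ is supported in $J\cup\{m\}$ and
$$1-p_m\ge p_m+\max_{i\in J}p_i.$$
If $s$ elements of $J$ have positive probability, this forces $s\ge1$ and $p_m\le\theta_s:=(s-1)/(2s-1)$. Equality is attained by giving those elements equal probabilities. The numbers $\theta_s$ are strictly increasing.

Let the leader earn $p_m$ from action $n$, and the constant $(\theta_{h-1}+\theta_h)/2$ from every other action. The optimal value is $\theta_h$, and it requires action $n$.

Whenever $n$ is a best response, so is the first action. Hence the follower plays $n$ only if $p_m>\theta_{h-1}$, in which case the support of $p$ is exactly $J\cup\{m\}$. So Lemma 5.1 applies with $M\ge\binom rhq^h$. Finally, $\sum_{h\ge2}\binom rhq^h\ge(1+q)^r-m$, and we choose the best $h$. ∎

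**Proof of Lemma 5.3.** Set
$$B:=\lfloor(m-5)/2\rfloor,\qquad d:=m-2B-1\in\{4,5\},\qquad R:=\lceil24K\sqrt B\,\rceil.$$
We use the fractions $\mathcal F$, the matrices $H$ and $\Theta$, and the notion of type from Lemma C.2. We first build the sets in dimension $2B+2$, with one large coordinate. We then split that coordinate into $d$ digits.

*Step 1: a cone with few generators.* For $\sigma\in\mathcal F$, choose a multiple $q_\sigma\in[R/2,R]$ of its denominator, and put $a_\sigma:=q_\sigma(1,\sigma)\in\mathbb Z^2$. For $y\in\mathbb R^{B\times2}$ with rows $y_b=(\xi_b,\eta_b)$, define
$$\psi(\xi,\eta):=\sum_{\tau\in\mathcal F}q_\tau|\eta-\tau\xi|,\qquad\Psi(y):=\frac1{\sqrt B}\sum_{b=1}^B\psi(y_b).$$
The function $\psi$ is convex, positively homogeneous, and linear between consecutive rays $a_\sigma$. Each $\psi(a_\sigma)$ is an integer, and it is at most $2K^2R^2<R^4$.

We use the invertible linear change of coordinates
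$$[y,\rho,h]:=\big(Hy/\sqrt B+\rho\,\Theta/R,\ \rho,\ h\big)\in\mathbb R^{2B+2},$$
and we call $h$ the *height*. Let $Y_0$ consist of $[0,R,0]$, $[0,0,R^4-1]$, and all points $[y,0,\psi(a_\sigma)]$ in which one row of $y$ is $\sqrt B\,a_\sigma$ and the others vanish. These points are integral, and they generate the cone
$$\mathcal G=\{[y,\rho,h]:\ 0\le\eta_b\le\xi_b\text{ for all }b,\ \ \rho\ge0,\ \ h\ge\Psi(y)\}.$$

For each type supplied by Lemma C.2, choose one corresponding $y$, and put $[y,1,\lceil\Psi(y)\rceil-1]$ in $X_0$. These points are integral and lie outside $\mathcal G$. They satisfy $0<\Psi(y)\le6K^3R\sqrt B\le R^4/100$. In both $X_0$ and $Y_0$, all entries except the height have absolute value at most $R$.

*Step 2: midpoints.* Let $y,y'$ have different types. For some $b$ and some $\tau\in\mathcal F$, the form $\eta-\tau\xi$ has opposite signs at $y_b$ and $y'_b$, with absolute value at least $1/(4K)$ at both. This term, together with the convexity of the others, gives
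$$\frac{\Psi(y)+\Psi(y')}2-\Psi\Big(\frac{y+y'}2\Big)\ \ge\ \frac{R}{8K\sqrt B}\ \ge\ 3.$$
The heights in $X_0$ are at most $1$ below $\Psi$. The other inequalities defining $\mathcal G$ are strict on $X_0$. So every midpoint of two distinct points of $X_0$ lies in the interior of $\mathcal G$.

Such a midpoint is also a non-negative combination of $Y_0$ with total weight at most $1/2$. To see this, express each row using the two rays that bound its sector. Over all rows, this takes weight at most $6K\sqrt B/R\le1/4$. The two remaining generators take weights $1/R$ and at most $1/50$.

*Step 3: digits.* Replace each height by its $d$ digits in base $R$, with unit vectors $e_0,\dots,e_{d-1}$. This turns $X_0,Y_0$ into sets $X,Y_1\subset\mathbb Z^m$. Let $\pi$ be the linear map that reassembles the height. Its kernel has basis $c_i:=Re_{i-1}-e_i$ for $1\le i<d$. Put
$$Y:=Y_1\cup\{\pm16c_i:1\le i<d\}.$$

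All entries have absolute value at most $16R\le300K\sqrt m$. We have $|Y|\le2K^2B+10<2K^2m$. The bound on $|X|$ follows from Lemma C.2 and $2B\ge m-6$. Property 3 holds because $\pi(\operatorname{conv}Y)\subseteq\mathcal G$.

For Property 4, let $z$ be the midpoint of two distinct points of $X$. By Step 2,
$$z=\sum_{v\in Y_1}\lambda_vv+\sum_{i=1}^{d-1}\beta_ic_i,\qquad\lambda_v\ge0,\quad\sum_v\lambda_v\le\tfrac12.$$
Set $\beta_0=0$. Comparing digits gives $|R\beta_i-\beta_{i-1}|\le R$, so $|\beta_i|<2$ by induction.

Take any non-zero $p\in\mathbb R^m$, and let $\phi:=\max_{v\in Y}v\cdot p$. Then $\phi\ge16\max_i|c_i\cdot p|\ge0$. There are two cases.

- If $\phi>0$, then $z\cdot p\le\phi/2+\sum_i|\beta_i|\phi/16<\phi$.
- If $\phi=0$, then $p=\pi^{\top}p'$ for some non-zero $p'$ that is non-positive on $\mathcal G$. Since $\pi z$ is interior to $\mathcal G$, we get $z\cdot p<0=\phi$.

Hence $z$ is interior to $\operatorname{conv}Y$. ∎

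**Proof of Theorem 5.4.** Take $X,Y$ from Lemma 5.3. Every $x\in X$ has a direction $p_x$ with $x\cdot p_x>\max_{v\in Y}v\cdot p_x$. One closed orthant contains $p_x$ for at least $2^{-m}|X|$ of the points. Keep those points, and reflect coordinates so that this orthant is the non-negative one.

Map each entry $e$ to the payoff $(e+\lfloor N/2\rfloor)/N$. The first $n-1$ follower's actions have the payoff vectors from $Y$, with repetitions if needed. Action $n$ has one of the retained vectors $x$. The leader earns $1$ from action $n$ and $0$ otherwise.

Normalizing $p_x$ shows that the optimal value is $1$. By Property 4, no strategy makes action $n$ a best response in two of these games. Lemma 5.1 gives the result. ∎

**Proof of Corollary 5.5.** In the first case, $t=o(m)$ and $\log n=o(m)$. So Theorem 4.2 gives the upper bound $2^{m+o(m)}$. Theorem 5.2 with $r=m-1$ gives the lower bound.

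In the second case, the two terms of the minimum in Theorem 4.2 are at most $m^{(b-1/2+o(1))m}$ and $m^{((a-1)/2+o(1))m}$. For $b=1/2$, the lower bound follows from Theorem 5.2. For $b>1/2$, apply Theorem 5.4 with
$$K=\Big\lfloor\min\big\{N/(600\sqrt m),\ \sqrt{n/(2m)}\big\}\Big\rfloor.\qquad∎$$

## C Additional Technical Lemmas

**Lemma C.1.** *Let $\Gamma\subset\mathbb R$ be a finite set whose elements are at least $1/N$ apart. Let $\mathcal W\subseteq\Gamma^I$ be non-empty, with $|I|\le m$. If $\mathbb E\max_{w\in\mathcal W}w\cdot g\le\omega$ for a standard Gaussian $g$, then $|\mathcal W|\le2\binom{m+2s}{m}$, where $s:=\lfloor3N\omega\rfloor$.*

**Proof.** Generate a uniform element $w$ of $\mathcal W$ one coordinate at a time, from independent uniform variables $\tau_i\in(0,1)$. Specifically, let $w_i$ be the $\tau_i$-quantile of its conditional law given the earlier coordinates. Let $\mu_i\in\Gamma$ be the $1/2$-quantile of that law, and let $\varepsilon_i:=\operatorname{sign}(\tau_i-1/2)$.

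The signs are independent and uniform. Each $\varepsilon_i$ is independent of $\mu_i$, and $\varepsilon_i(w_i-\mu_i)=|w_i-\mu_i|$. Therefore
$$\mathbb E\sum_i|w_i-\mu_i|=\mathbb E[\varepsilon\cdot w]\le\mathbb E\max_{x\in\mathcal W}\varepsilon\cdot x\le\sqrt{\pi/2}\;\omega.$$
The last step is Jensen's inequality, conditioning a Gaussian vector on its signs.

Let $z_i\in\mathbb Z$ be the signed number of steps in $\Gamma$ from $\mu_i$ to $w_i$. Then $|z_i|\le N|w_i-\mu_i|$, and $z$ determines $w$ coordinate by coordinate. By Markov's inequality, at least half of $\mathcal W$ has $\|z\|_1\le s$. The number of such integer vectors is at most
$$\sum_j2^j\binom mj\binom sj\le\sum_j\binom mj\binom{2s}j=\binom{m+2s}m.\qquad∎$$

For the last lemma, fix integers $B,K\ge1$ and $R\ge24K\sqrt B$. Write $B$ as a sum of distinct powers of two. Let $H$ be the block-diagonal $B\times B$ matrix whose blocks are the Sylvester–Hadamard matrices of those orders.

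Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $K$, and let $\sigma^+$ denote the successor of $\sigma$ in $\mathcal F$. Distinct elements are at least $1/K^2$ apart, and the standard count of coprime pairs gives $K^2/4\le|\mathcal F|-1\le K^2$.

A matrix $y\in\mathbb R^{B\times2}$ with rows $(\xi_b,\eta_b)$ has *type* $(\sigma_1,\dots,\sigma_B)\in(\mathcal F\setminus\{1\})^B$ if, for every $b$,
$$0<\xi_b\le3K,\qquad\eta_b-\sigma_b\xi_b\ge\frac1{4K},\qquad\sigma_b^+\xi_b-\eta_b\ge\frac1{4K}.$$

**Lemma C.2.** *There is a matrix $\Theta\in\{0,\dots,R\}^{B\times2}$ such that at least $(c_0K^2)^B$ types contain some $y$ for which $Hy/\sqrt B+\Theta/R$ is integral. Here $c_0>0$ is an absolute constant.*

**Proof.** The lattice $\Lambda:=\sqrt B\,H^{-1}\mathbb Z^{B\times2}$ has an orthogonal basis. A block of order $s$ contributes $2s$ basis vectors of length $\sqrt{B/s}\ge1$. Hence
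$$\log_2\det\Lambda=\sum_ss\log_2(B/s)\le B\sum_{i\ge0}(i+1)2^{-i}=4B.$$
Every unit cube of $\mathbb R^{2B}$ contains at most $(2\pi e)^B$ points of $\Lambda$. Indeed, the unit cubes centered at those points and aligned with the basis have disjoint interiors, and they fit in a ball of radius $\sqrt{2B}$.

For $\sigma\in\mathcal F\setminus\{1\}$, consider the parallelogram
$$T_\sigma:=\Big\{(\xi,\eta):\ K\le\xi\le2K,\ \ \tfrac1{3K}\le\eta-\sigma\xi\le\tfrac2{3K}\Big\}.$$
It has area $1/3$, and $\sigma^+\xi-\eta\ge1/(3K)$ on it.

Let $\nu(\xi,\eta)$ count the $\sigma$ for which $(\xi,\eta)\in T_\sigma-T_\sigma$. This function vanishes unless $|\xi|\le K$ and $|\eta|\le|\xi|+1$. By the spacing of $\mathcal F$, it is at most $\min\{K^2,2K/|\xi|\}$.

For $1\le i\le K$, the support of $\nu$ meets $\mathcal O(i)$ integer unit squares with $i\le|\xi|\le i+1$. It meets $\mathcal O(1)$ squares with $|\xi|\le1$. So the suprema of $\nu$ over all integer unit squares sum to $\mathcal O(K^2)$. Partitioning $\mathbb R^{2B}$ into unit cubes gives
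$$\sum_{z\in\Lambda}\prod_{b=1}^B\nu(z_b)\le(CK^2)^B\tag{4}$$
for an absolute constant $C$.

Choose $\theta$ uniformly in $[0,1)^{B\times2}$. The set of $y$ for which $Hy/\sqrt B+\theta$ is integral is a uniformly random translate of $\Lambda$. For each type $\boldsymbol\sigma$, let $Z_{\boldsymbol\sigma}$ count the points of this translate in $T_{\boldsymbol\sigma}:=\prod_bT_{\sigma_b}$. Then
$$\mathbb E\sum_{\boldsymbol\sigma}Z_{\boldsymbol\sigma}\ge\frac{(K^2/12)^B}{\det\Lambda},$$
while (4) gives
$$\mathbb E\sum_{\boldsymbol\sigma}Z_{\boldsymbol\sigma}^2=\frac1{\det\Lambda}\sum_{z\in\Lambda}\sum_{\boldsymbol\sigma}\operatorname{vol}\big(T_{\boldsymbol\sigma}\cap(T_{\boldsymbol\sigma}-z)\big)\le\frac{(CK^2/3)^B}{\det\Lambda}.$$
By Cauchy–Schwarz and $\det\Lambda\le16^B$, the expected number of types with $Z_{\boldsymbol\sigma}>0$ is at least $(c_0K^2)^B$. Fix a $\theta$ that attains this bound.

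Finally, let $\Theta:=\lfloor R\theta\rfloor$, entrywise. Each row of $H^{-1}$ has $\ell_1$-norm one. So replacing $\theta$ by $\Theta/R$ moves each entry of each $y$ by at most $\sqrt B/R\le1/(24K)$. The two margins of $1/(3K)$ decrease by at most $1/(12K)$, and $0<\xi_b\le3K$ still holds. Thus each point that was in $T_{\boldsymbol\sigma}$ moves to a point of type $\boldsymbol\sigma$. ∎
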